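\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Exp}[1]{\mathrm{e}^{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Sc}{h^{\textnormal{c}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PX}{\P_{\X}}
\newcommand{\PY}{\P_{\Y}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\UD}{\mathrm{UD}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A Sharp Decoupling Threshold for Ziv--Merhav Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph*{Abstract}
We find the growth exponent of the decoupling constants at which Ziv--Merhav
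estimation of the cross entropy rate breaks down. Consider two independent,
stationary, finite-alphabet sources with decoupling gaps of size $o(\ln n)$,
the reference source being decoupled from above and below with subexponential
constants. If the parsed source is ergodic and upper decoupled with
multiplicative constant $O(n^\theta)$ for some $\theta<1$, then the original
and modified estimators are strongly consistent. With constant $O(n\ln^2 n)$,
and gaps tending to infinity as slowly as desired, both can diverge along a
subsequence. This happens for a pair of countable-state hidden-Markov processes
with finite cross entropy rate, on which the longest-match estimator is
consistent. If lower decoupling is dropped, then no estimator at all is
consistent on the resulting class, even when the parsed source is a fair coin.

\section{Introduction}

Barnfield, Grondin, Pozzoli and Raqu\'epas~\cite{BGPR3} proved that a
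modification of the Ziv--Merhav estimator~\cite{ZM93} is strongly consistent
for pairs of finite-state hidden-Markov processes. Their proof rests on two
decoupling inequalities, which involve a constant~$k$ and a gap~$\tau$. As they
point out in a footnote, it is often useful to let both parameters grow
sublinearly with the length of the string. At that level of generality the
cross entropy rate still exists~\cite{Raq}, and longest-match lengths still
estimate it~\cite{CDEJR}. We show that Ziv--Merhav-type estimators do not
extend that far, and we identify the exponent at which they fail.

All processes are stationary and take values in a finite alphabet~$\cA$. The
\emph{reference} process $\X$ and the \emph{parsed} process $\Y$ are always
independent. Their laws are $\PX$ and $\PY$, and $\Prob$ is the underlying
probability measure. We write $x_s^t=x_s\dotsb x_t$, $|a|$ for the length of a
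string~$a$, and $\P[a]$ for the probability of the corresponding cylinder.
Intervals $[s,t]$ of positions consist of integers.

\subsection{Entropies and estimators}

The quantity to be estimated is the \emph{cross entropy rate}
\[
  \Sc(\PY|\PX)=\lim_{n\to\infty}\frac1n\,\E f(Y_1^n),
  \qquad\text{where}\quad f(a):=-\ln\PX[a].
\]
The Ziv--Merhav (ZM) parsing cuts $Y_1^N$ into words from left to right. Each
word is the longest prefix of the remaining text that appears in $X_1^N$, or a
single letter if there is no such prefix. The modified (mZM) parsing
of~\cite{BGPR2,BGPR3} takes instead the shortest prefix that does not appear
in $X_1^N$, or all the remaining text if there is none. With
$c_N^{\mathrm{ZM}}$ and $c_N^{\mathrm{mZM}}$ the numbers of words, the
estimators are
\[
  Q_N^{\mathrm{ZM}}=\frac{c_N^{\mathrm{ZM}}\ln N}{N}
  \qquad\text{and}\qquad
  Q_N=\frac{c_N^{\mathrm{mZM}}\ln N}{N-c_N^{\mathrm{mZM}}},
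\]
with values in $[0,\infty]$. We write $c_N$ for either number of words, since
we only use two properties that the parsings share:
\begin{itemize}
\item[(P1)] every word, with its last letter removed, appears in $X_1^N$;
\item[(P2)] every word but the last, extended by the next letter of $\Y$, is
absent from $X_1^N$.
\end{itemize}
The \emph{longest-match estimator} is $\ln N/\Lambda_N$, where $\Lambda_N$ is
the length of the longest prefix of $\Y$ that appears in $X_1^N$.

\subsection{Decoupling and hidden-Markov processes}

The following conditions go back to~\cite{CJPS}.

\begin{definition}
Let $k=(k_n)$ and $\tau=(\tau_n)$ be nonnegative, nondecreasing
$o(n)$-sequences, with $\tau_n$ an integer. A law $\P$ is \emph{upper
decoupled}, written $\UD(k,\tau)$, if
\begin{equation}\label{eq:UD}
  \P[a\xi b]\le \Exp{k_{|a|}}\P[a]\P[b]
\end{equation}
for all nonempty strings $a,b$ and all $\xi$ of length $\tau_{|a|}$. It is
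\emph{lower decoupled}, written $\LD(k,\tau)$, if for all nonempty $a,b$ there
is a $\xi$ of length at most $\tau_{|a|}$ with
\begin{equation}\label{eq:LD}
  \P[a\xi b]\ge \Exp{-k_{|a|}}\P[a]\P[b].
\end{equation}
\end{definition}

By stationarity, \eqref{eq:UD} extends to all longer strings~$\xi$. Hence both
conditions become weaker as $k$ and $\tau$ increase.

By a \emph{finite-state HMP} we mean a hidden-Markov process satisfying the
three conditions of~\cite{BGPR3}: the hidden state space is finite, the hidden
chain is stationary and irreducible, and no hidden state determines the whole
subsequent output. Such a process satisfies $\UD(k,0)$ and $\LD(k,\tau)$ with
constant $k$ and~$\tau$~\cite{BCJP}. By a \emph{countable-state HMP} we mean a
function of a stationary, irreducible, aperiodic Markov chain on a countable
set. Such a process is $\beta$-mixing, and in particular
ergodic~\cite[Theorem~3.2]{Br05}.

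\subsection{Main results}

Our first two theorems describe the two sides of the threshold.

\begin{theorem}\label{thm:pos}
Let $\tau_n=o(\ln n)$ and $k_n=o(n)$. Suppose that $\PX$ satisfies
$\UD(k,\tau)$ and $\LD(k,\tau)$, and that $\PY$ is ergodic and satisfies
$\UD(k',\tau)$ with
\begin{equation}\label{eq:threshold}
  \limsup_{n\to\infty}\frac{k'_n}{\ln n}<1.
\end{equation}
Then $Q_N$ and $Q_N^{\mathrm{ZM}}$ converge almost surely to
$\Sc(\PY|\PX)\in[0,\infty]$.
\end{theorem}

\begin{theorem}\label{thm:neg}
Let $\tau$ be any nondecreasing, unbounded $o(n)$-sequence of positive
integers. There are countable-state HMPs $\X$ and $\Y$ on $\{0,1,2\}$ such
that:
\begin{enumerate}
\item[i.] $\PX$ has full support and satisfies $\UD(5,\tau)$ and $\LD(5,1)$;
\item[ii.] $\PY$ satisfies $\UD(k',\tau)$ with $\Exp{k'_n}=Cn\ln^2(n+1)$ for
some constant $C$;
\item[iii.] $\Sc(\PY|\PX)$ is finite, and the longest-match estimator converges
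to it almost surely;
\item[iv.] along a deterministic sequence $(N_j)$, both $Q_{N_j}$ and
$Q^{\mathrm{ZM}}_{N_j}$ tend to infinity almost surely.
\end{enumerate}
\end{theorem}

Thus ``$<1$'' cannot be replaced with ``$\le1$'' in~\eqref{eq:threshold},
however slowly the gaps tend to infinity, and even if one only asks for
convergence in probability. The example contains clusters of rare strings in
which each string lies inside the gap of the preceding one. The likelihood is
charged once for such a cluster, whereas the parsing needs a cut for each
member. The main step towards Theorem~\ref{thm:pos} is to show that large
clusters are rare under~\eqref{eq:threshold}.

Our third theorem shows that no change of estimator can make up for the loss of
lower decoupling.

\begin{theorem}\label{thm:none}
Let $\Y$ consist of independent fair bits, and let $k$ be any nondecreasing,
unbounded $o(n)$-sequence with $k_1\ge5$. Let
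$T_N:\{0,1\}^N\times\{0,1\}^N\to[0,\infty]$ be functions such that
$T_N(Y_1^N,X_1^N)\to\Sc(\PY|\PX)$ in probability for every binary finite-state
HMP $\X$ of full support. Then there is a binary countable-state HMP $\X$ of
full support, satisfying $\UD(k,0)$, for which $\Sc(\PY|\PX)=\ln2$ but
$T_N(Y_1^N,X_1^N)\to\infty$ almost surely along a deterministic subsequence.
\end{theorem}

Let us compare these statements with earlier work. Ziv and Merhav~\cite{ZM93}
treated Markov sources, and~\cite{BGPR1} extended their theorem to a class of
measures that decouple without gaps. The results of~\cite{BGPR2} on the mZM
estimator allow $k_n=o(n)$ but take the gap to be constant. Remark~2.4 there
lists the proofs that do not extend to growing gaps, and singles out the gap of
the parsed source as crucial to one of them. Theorem~\ref{thm:pos} allows both
gaps to grow and contains the main theorem of~\cite{BGPR3}. Its proof does not
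use the thermodynamic formalism. A related question, on the stability of the
Shannon--McMillan--Breiman theorem under parsing, is studied in~\cite{Gr26}.

On the negative side, Shields showed that waiting-time asymptotics can
fail~\cite{Sh93a} and that divergence rates need not exist~\cite{Sh93b}.
Neither pathology is present in Theorem~\ref{thm:neg}, and we know of no
earlier example separating Ziv--Merhav-type estimators from the longest-match
estimator. Theorem~\ref{thm:none} contrasts with the entropy rate, which can be
estimated for all ergodic sources~\cite{ZL78}. Its proof uses the diagonal
scheme familiar from impossibility results on discrimination between
processes~\cite{OW90,Ry}. The work lies in carrying out that scheme while
keeping upper decoupling with arbitrarily slowly growing constants.

Section~\ref{sec:prelim} collects consequences of decoupling. The three
theorems are proved in Sections~\ref{sec:pos}, \ref{sec:neg}
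and~\ref{sec:none}.

\section{Consequences of decoupling}\label{sec:prelim}

\subsection{Superadditivity}

The \emph{padding} of an interval $[s,t]$ of length $n$ is the interval
$[s,t+\tau_n]$. The function $f$ is nonnegative and does not decrease when a
string is extended on either side. Suppose that $\PX$ satisfies $\UD(k,\tau)$
and that the intervals $[s_i,t_i]\subseteq[1,N]$ have disjoint paddings.
Applying~\eqref{eq:UD} from left to right gives
\begin{equation}\label{eq:super}
  f(Y_1^N)\ge\sum_i\bigl(f(Y_{s_i}^{t_i})-k_{t_i-s_i+1}\bigr).
\end{equation}
We will use two known results.

\begin{lemma}\label{lem:SMB}
If $\PX$ satisfies $\UD(k,\tau)$ and $\PY$ is ergodic, then $\Sc(\PY|\PX)$
exists in $[0,\infty]$ and $f(Y_1^n)/n\to\Sc(\PY|\PX)$ almost surely. If, in
addition, $\PX$ has full support and satisfies $\LD(k,\tau)$, then the
longest-match estimator has the same almost sure limit.
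\end{lemma}

The first statement is the gapped subadditive ergodic
theorem~\cite[Theorems~3.1 and~3.3, Remark~3.2]{Raq} applied to
$\ln\PX[Y_1^n]$; see also~\cite[Lemma~3.6 and Remark~2.4]{BGPR2}. (If
$\PX[a]=0<\PY[a]$ for some $a$, then both limits are infinite by ergodicity.)
The second statement follows from the first
by~\cite[Corollary~3.5 and Proposition~4.1]{CDEJR}.

\subsection{Waiting-time estimate}

The next lemma uses an argument from~\cite{Ko98,CDEJR}.

\begin{lemma}\label{lem:appear}
Suppose that $\PX$ satisfies $\LD(k,\tau)$, and let $\epsilon,\kappa>0$. Almost
surely, for all large $N$, every string $a$ with $|a|\le\kappa\ln N$ and
$f(a)<(1-\epsilon)\ln N$ appears in $X_1^N$.
\end{lemma}

\begin{proof}
Let $n=|a|$, and let $E_i$ be the event that $a$ is absent from the first
$i(n+\tau_n)$ letters of~$\X$. Write $E_i$ as a disjoint union of cylinders
$[b]$, and choose $\xi_b$ according to~\eqref{eq:LD}. By stationarity,
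\[
  \Prob(E_{i+1})\le\sum_b\bigl(\PX[b]-\PX[a\xi_bb]\bigr)
  \le(1-\Exp{-k_n}\PX[a])\Prob(E_i).
\]
So each string in the statement is absent from $X_1^N$ with probability at most
$\exp(-N^{\epsilon-o(1)})$, uniformly. There are polynomially many such
strings, and the Borel--Cantelli (BC) lemma applies.
\end{proof}

\subsection{Conditioning across a short gap}

Extend $\Y$ to a two-sided stationary process and set
$\cF_j=\sigma(Y_{-2^j+1}^0)$. Upper decoupling controls an event in $\cF_j$
conditionally on the future only if a gap of $\tau_{2^j}$ letters is left
between them. The next lemma shows that, under~\eqref{eq:threshold} and up to a
small additive error, one fixed gap serves all scales at once.

\begin{lemma}\label{lem:key}
Suppose that $\PY$ satisfies $\UD(k',\tau)$ with $\tau_n=o(\ln n)$
and~\eqref{eq:threshold}. There are constants $\gamma<1$, $c>0$ and $C$ with
the following property. If $\tau_{2^J}\le d$, if $E\in\sigma(Y_{d+1}^\infty)$
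has positive probability, and if $A_j\in\cF_j$ for $j\ge J$, then
\[
  \Prob\Bigl(\,\bigcup_{j\ge J}A_j\Bigm|E\Bigr)
  \le C2^{-cJ}+C\sum_{j\ge J}2^{\gamma j}\Prob(A_j).
\]
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ and $C_0$ such that
$\Exp{k'_n}(\#\cA)^{\tau_n}\le C_0n^\theta$ for all $n$. Set
$\delta=(1-\theta)/5$ and $\gamma=\theta+3\delta=1-2\delta$.
Summing~\eqref{eq:UD} over $\xi$ yields
\begin{equation}\label{eq:dom}
  \Prob(A\cap B)\le C_0n^\theta\Prob(A)\Prob(B)
  \quad\text{for }A\in\sigma(Y_1^n),\ B\in\sigma(Y_{n+\tau_n+1}^\infty).
\end{equation}

\emph{Step 1: a bound on memory.} Let $H$ and $I$ denote entropy and mutual
information. Let $e_n$ be the difference between $H(Y_1|Y_{-n+1}^0)$ and the
entropy rate of $\Y$, so that $e_n$ decreases to~$0$. The chain rule
and~\eqref{eq:dom} give
\[
  ne_n\le\sum_{i=0}^{n-1}e_i=I(Y_1^n;Y_{n+1}^\infty)
  \le\tau_n\ln\#\cA+I(Y_1^n;Y_{n+\tau_n+1}^\infty)
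  \le\tau_n\ln\#\cA+\ln(C_0n^\theta).
\]
Hence $e_n=O(n^{-1}\ln n)$.

\emph{Step 2: reduction to likelihood ratios.} Let $\nu=\Prob(\,\cdot\,|E)$,
let $D_i$ be the density of $\nu$ with respect to $\Prob$ on $\cF_i$, and put
\[
  G_j=\{D_i\le C_02^{\gamma i}\text{ for all }0\le i\le j\}.
\]
Then $\nu(G_J)=1$ by~\eqref{eq:dom}, and
\begin{equation}\label{eq:transfer}
  \nu(A\cap G_j)\le C_02^{\gamma i}\Prob(A)
  \quad\text{for }A\in\cF_i,\ i\le j.
\end{equation}
We claim that, for all $j$ beyond a threshold independent of $E$ and $d$,
\begin{equation}\label{eq:step}
  \nu(G_j\setminus G_{j+1})\le2^{-\delta^2j}.
\end{equation}
Given this claim, the complement of $\bigcap_jG_j$ has $\nu$-measure
$O(2^{-\delta^2J})$, and the lemma follows from~\eqref{eq:transfer}. Small
values of $J$ are absorbed in~$C$.

\emph{Step 3: proof of~\eqref{eq:step}.} Let $m=2^j$, $t=\tau_{2m}=o(j)$ and
$i_0=\lceil\delta j\rceil$, with $j$ so large that $2^{i_0}\ge2t$. Let
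$\xi=Y_{-t+1}^0$. For $i_0\le i\le j+1$, let $p_i$ be the conditional law of
$\xi$ given $Y_{-2^i+1}^{-t}$ under $\Prob$. By the chain rule and Step~1, the
Kullback--Leibler divergences satisfy
\begin{equation}\label{eq:KL}
  \E\,\KL(p_{i+1}\|p_i)
  =H(\xi|Y_{-2^i+1}^{-t})-H(\xi|Y_{-2^{i+1}+1}^{-t})
  \le t\,e_{2^i-t}=O(j^22^{-i})
\end{equation}
for $i_0\le i\le j$. We remove three events from $G_j$.

The first is $\{p_{i_0}(\xi)<m^{-2\delta}\}\in\cF_{i_0}$. Its probability is at
most $(\#\cA)^tm^{-2\delta}$. By~\eqref{eq:transfer}, its intersection with
$G_j$ has $\nu$-measure at most $m^{-\delta+o(1)}$.

The second is the union, over $i_0\le i<j$, of the events
\[
  B_i=\{p_{i+1}(\xi)<(1-1/j)\,p_i(\xi)\}\in\cF_{i+1}.
\]
On $B_i$ we have
$p_{i+1}(\xi)\le4j^2\bigl(\sqrt{p_i(\xi)}-\sqrt{p_{i+1}(\xi)}\bigr)^2$. Since
$\sum(\sqrt p-\sqrt q)^2\le\KL(p\|q)$, the bound~\eqref{eq:KL} gives
$\Prob(B_i)=O(j^42^{-i})$. By~\eqref{eq:transfer},
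\[
  \sum_{i_0\le i<j}\nu(B_i\cap G_j)=O\bigl(j^42^{-(1-\gamma)i_0}\bigr)
  \le m^{-2\delta^2+o(1)}.
\]
Outside the first two events,
$p_j(\xi)\ge(1-1/j)^jm^{-2\delta}\ge\frac14m^{-2\delta}$.

The third event is that $|p_{j+1}(\zeta)-p_j(\zeta)|>\frac18m^{-2\delta}$ for
some $\zeta\in\cA^t$. By~\eqref{eq:KL} and the inequalities of Pinsker and
Markov, its probability is at most $m^{4\delta-1+o(1)}$. This event depends
only on $Y_{-2m+1}^{-t}$, so~\eqref{eq:dom} applies to it directly. Its
$\nu$-measure is thus at most $m^{\theta+4\delta-1+o(1)}=m^{-\delta+o(1)}$.

On the rest of $G_j$ we have $p_{j+1}(\xi)\ge\frac18m^{-2\delta}$. Let $a$ be
the observed value of $Y_{-2m+1}^{-t}$. Using~\eqref{eq:dom} once more,
\[
  D_{j+1}\le\frac{\nu\{Y_{-2m+1}^{-t}=a\}}{\PY[a]\,p_{j+1}(\xi)}
  \le8C_0(2m)^\theta m^{2\delta}\le C_0(2m)^\gamma
\]
for large $j$. Hence $\nu(G_j\setminus G_{j+1})\le m^{-2\delta^2+o(1)}$,
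uniformly in $E$ and $d$, which proves~\eqref{eq:step}.
\end{proof}

\section{Consistency below the threshold}\label{sec:pos}

In this section the hypotheses of Theorem~\ref{thm:pos} are in force, and
$h=\Sc(\PY|\PX)$.

\begin{lemma}\label{lem:lower}
Almost surely, $\liminf_N c_N\ln N/N\ge h$.
\end{lemma}

\begin{proof}
We may assume $h>0$. Fix $0<h'<h$ and $\epsilon>0$, and let
$n_j=\lceil(1+\epsilon)j\ln2/h'\rceil$. Call a position $s\in[1,2^j]$
\emph{matched} if $Y_s^{s+n_j-1}$ appears in $X_1^{2^j}$.

By Lemma~\ref{lem:SMB}, the probability that $f(Y_1^n)<h'n$ for some $n\ge M$
tends to zero as $M\to\infty$. By Birkhoff's theorem, almost surely only
$o(2^j)$ positions $s\le2^j$ satisfy $f(Y_s^{s+n_j-1})<h'n_j$. Given $\Y$, each
other position is matched with probability at most
$2^j\Exp{-h'n_j}\le2^{-\epsilon j}$, which is summable in $j$. So almost surely
the number of matched positions is $o(2^j)$.

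Let $2^{j-1}<N\le2^j$. By (P1), all positions of a word, other than its last
$n_j$, are matched. Hence $N-c_Nn_j\le o(N)$. Now let $\epsilon\to0$ and
$h'\to h$ along sequences.
\end{proof}

For the upper bound, assume $h<\infty$ and fix $\epsilon\in(0,1)$. Set
\[
  \lambda=(1-\epsilon)\ln N,\qquad
  \ell=\Bigl\lfloor\frac{\lambda}{h+2\epsilon}\Bigr\rfloor.
\]

\begin{definition}
An interval $[s,t]$ is \emph{costly} if its length is at most $\ell$ and
$f(Y_s^t)\ge\lambda$. A \emph{costly padding} is the padding of a costly
interval. Let $K_N$ be the largest number of disjoint costly intervals in
$[1,N]$, and let $Z_N$ be the largest number of disjoint costly paddings in
$[1,N]$.
\end{definition}

Superadditivity controls $Z_N$, but it is $K_N$ that enters the parsing length.

\begin{lemma}\label{lem:Z}
Almost surely, $Z_N=o(N/\ln N)$.
\end{lemma}

\begin{proof}
We use a covering argument in the manner of Steele~\cite{St89}. Let $\delta>0$.
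Call a position $u$ \emph{regular} if
\[
  f(Y_u^{u+n-1})<(h+\epsilon)n\ \text{ for all }n\ge M,
  \qquad
  f(Y_u^{u+M-1})-k_M\ge(h-\delta)(M+\tau_M).
\]
By Lemma~\ref{lem:SMB}, we can fix $M$ so that this has probability greater
than $1-\delta$. Then, almost surely for all large $N$, at most $\delta N$
positions in $[1,N]$ are irregular.

Let $\ell'=\lfloor\lambda/(h+\epsilon)\rfloor$, and divide the positive
integers into consecutive cells of length $g=\lfloor(\ell'-\ell)/2\rfloor$.
Note that $g/\ell$ has a positive limit. Suppose that a costly interval starts
in some cell. For each $u$ in the preceding cell, the interval $[u,u+\ell'-1]$
contains that costly interval, so $u$ is irregular. Thus costly intervals in
$[1,N]$ start in at most $1+\delta N/g$ cells. Their paddings cover at most
$(1+\delta N/g)(g+2\ell)\le C\delta N$ positions for large $N$, where $C$
depends only on $h$ and~$\epsilon$.

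Remove $Z_N$ disjoint costly paddings from $[1,N]$, which leaves at most
$Z_N+1$ intervals. Scan each of them from left to right. At a regular position
$u$, select $[u,u+M-1]$ if its padding fits, and jump past that padding.
Otherwise, advance by one. The selected paddings cover at least
$N-(C+1)\delta N-(M+\tau_M)(Z_N+1)$ positions. Apply~\eqref{eq:super} to the
$Z_N$ costly intervals, together with the selected intervals if $h>\delta$:
\[
  f(Y_1^N)\ge Z_N(\lambda-k_\ell)
  +(h-\delta)_+\bigl[N-(C+1)\delta N-(M+\tau_M)(Z_N+1)\bigr].
\]
Since $f(Y_1^N)/N\to h$ and $k_\ell=o(\lambda)$, we obtain
\[
  \limsup_{N\to\infty}\frac{Z_N\lambda}{N}
  \le h-(h-\delta)_+\bigl(1-(C+1)\delta\bigr).
\]
The right-hand side tends to zero with $\delta$.
\end{proof}

\begin{lemma}\label{lem:K}
Almost surely, $K_N=o(N/\ln N)$.
\end{lemma}

\begin{proof}
All constants in this proof are independent of $N$.

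\emph{Step 1: exploring from right to left.} Put $z_0=N+1$. Let $z_{i+1}$ be
the largest left endpoint of a costly padding contained in $[1,z_i-1]$, or $0$
if there is none. The paddings found in this way are disjoint, so $z_i=0$ for
$i>Z_N$. The interval $U_i=[z_{i+1}+1,z_i-1]$, which may be empty, contains no
costly padding. Let $R_i$ be the largest number of disjoint costly intervals in
$U_i$. An interval in $[1,N]$ either contains some $z_i$ or lies in some $U_i$,
so
\begin{equation}\label{eq:KZR}
  K_N\le Z_N+\sum_{i=0}^{Z_N}R_i.
\end{equation}
For $z\ge1$, the event $\{z_i=z\}$ is determined by $Y_z^N$, and on that event
so are $R_0,\dots,R_{i-1}$.

\emph{Step 2: isolated intervals are rare.} Call a costly interval $[t-n+1,t]$
of the two-sided sequence \emph{isolated} if $[t-3n+1,t]$ contains no costly
padding. Suppose that two isolated intervals with lengths in $(m/2,m]$ end at
$t<t'$. Then $t'-t\notin[\tau_m,m/2]$, for otherwise the padding of the first
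would contradict the isolation of the second. So any $\lfloor m/2\rfloor+1$
consecutive positions include at most $\tau_m+1$ such endpoints. By
stationarity,
\begin{equation}\label{eq:isolated}
  \Prob\{\text{an isolated interval with length in $(m/2,m]$ ends at }0\}
  \le\frac{2(\tau_m+1)}{m}.
\end{equation}

\emph{Step 3: tails of $R_i$.} Let $z\ge1$, and let $E$ be an event of positive
probability that prescribes a value of $Y_z^N$ for which $z_i=z$. Suppose that
$E$ occurs and $R_i\ge r+4$, with $r$ large. Discarding the $r$ rightmost
intervals, we find four disjoint costly intervals in $U_i$ that end at or
before $z-r-1$.

Let $[t-n+1,t]$ be one of them. Its padding is not contained in $U_i$, so
$t+\tau_n\ge z$. In particular $\tau_n>r$, so $n$ is large and $\tau_n\le n$.
If the interval is not isolated, then $[t-3n+1,t]$ is not contained in $U_i$
either, and therefore $\#U_i<4n$. This cannot hold for all four intervals.
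Hence there is an isolated interval whose length $n$ satisfies $\tau_n>r$ and
which ends in $[z-\tau_n,z-r-1]$.

Translate so that $z-r-1$ becomes the origin. Then
$E\in\sigma(Y_{r+1}^\infty)$. Let $A_j$ be the event that an isolated interval
with length in $(2^{j-3},2^{j-2}]$ ends in $[-\tau_{2^j},0]$. For large $j$ we
have $A_j\in\cF_j$, and $\Prob(A_j)=O(j^22^{-j})$ by~\eqref{eq:isolated}. Fix a
positive integer $q$. Since $\tau_n=o(\ln n)$, we have $\tau_{2^{qr}}\le r$ for
large~$r$. The interval found above then has length $n>2^{qr}$, so $A_j$ occurs
for some $j\ge qr$. Lemma~\ref{lem:key}, with $J=qr$ and $d=r$, gives
\[
  \Prob(R_i\ge r+4\mid E)\le C'2^{-c'qr}
\]
for large $r$, where $C'$ and $c'>0$ do not depend on $q$. Choose $q$ with
$2^{-c'q}\le\Exp{-1}$. It follows that $\E(\Exp{R_i/2}\mid E)\le C_1$ for a
constant $C_1\ge1$.

\emph{Step 4: summation.} If $z_i=0$, then $R_i=0$. Successive conditioning
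therefore gives $\E\exp(\frac12\sum_{i<s}R_i)\le C_1^s$, and so
\[
  \Prob\Bigl\{\sum_{i<s}R_i>2(1+\ln C_1)s\Bigr\}\le\Exp{-s}.
\]
Take $s=\lceil\delta N/\ln N\rceil$ with $\delta>0$. By the BC lemma,
Lemma~\ref{lem:Z} and~\eqref{eq:KZR}, almost surely $K_N\le(3+2\ln C_1)s$ for
all large $N$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
If $h=\infty$, then Lemma~\ref{lem:lower} suffices. Otherwise, note that at
most $N/\ell$ words have length at least $\ell$. By (P2) and
Lemma~\ref{lem:appear}, almost surely for all large $N$, every shorter word but
the last occupies a costly interval once extended by one letter. The extended
words of even index are disjoint, and so are those of odd index. Hence
\[
  c_N\le N/\ell+2K_N+1,
\]
and Lemma~\ref{lem:K} gives
$\limsup_Nc_N\ln N/N\le(h+2\epsilon)/(1-\epsilon)$. Let $\epsilon\to0$ along a
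sequence and use Lemma~\ref{lem:lower}. As $c_N=o(N)$, the denominators $N$ and
$N-c_N$ lead to the same limit.
\end{proof}

Decoupling of $\PY$ was used only to bound $R_i$. For bounded gaps one has
$R_i\le\sup_n\tau_n$ deterministically, so the gaps in Theorem~\ref{thm:neg}
have to be unbounded.

\section{Divergence at the threshold}\label{sec:neg}

Both processes in Theorem~\ref{thm:neg} are stationary concatenations of
independent blocks. Let $\pi$ be a law on nonempty strings with finite mean
length~$\mu$. In the associated two-sided stationary process, the probability
that the blocks $w_1,\dots,w_r$ follow one another from a given position is
$\mu^{-1}\prod_i\pi(w_i)$. The current block and the position within it form a
stationary, irreducible Markov chain. This chain is aperiodic if some block has
length one, and the process is then a countable-state HMP.

\subsection{The parsed process}

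Write $v_m=1\,0^m\,1$ for $m\ge1$. For $j\ge1$, let $r_j=j^3$ and
\[
  W_j=v_{m_{j,1}}v_{m_{j,2}}\dotsb v_{m_{j,r_j}},\qquad\lambda_j=|W_j|,
\]
where the integers $m_{j,i}$ are odd, are distinct for distinct pairs $(j,i)$,
and satisfy
\begin{equation}\label{eq:nest}
  \sum_{i'>i}|v_{m_{j,i'}}|\le\tau_{|v_{m_{j,i}}|}.
\end{equation}
Since $\tau$ is unbounded, they can be chosen successively for
$i=r_j,r_j-1,\dots,1$. We call the strings $v_{m_{j,i}}$ \emph{special of
level}~$j$.

Let $\Y$ be the concatenation whose block law $\pi$ is proportional to the
following weights:
\begin{itemize}
\item weight $1$ for the block $1$;
\item weight $2^{-i}i^{-2}$ for the block $v_{2^i}v_{2^i}$, for each $i\ge1$;
\item weight $\lambda_j^{-1}j^{-2}$ for the block $W_j$, for each $j\ge1$.
\end{itemize}
The mean length $\mu$ is finite. The frequency of the block $W_j$ per letter is
\begin{equation}\label{eq:rho}
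  \rho_j=\frac{\pi(W_j)}{\mu}=\frac{c_0}{j^2\lambda_j}
\end{equation}
for a constant $c_0>0$. Every block begins and ends with $1$, and only the
blocks $W_j$ have runs of zeros of odd length. Hence special strings occur in
$\Y$ only as the displayed factors of blocks~$W_j$.

\begin{lemma}\label{lem:Y}
The law $\PY$ satisfies $\UD(k',\tau)$ with $\Exp{k'_n}=Cn\ln^2(n+1)$.
\end{lemma}

\begin{proof}
Let $u$ be a substring of a block $w$, with $|u|\le n$, that contains no
special string. We claim that $u$ is a substring of a block $w'$ with
\begin{equation}\label{eq:cheap}
  \pi(w')\ge\frac{c_1}{n\ln^2(n+1)},
\end{equation}
where $c_1>0$ is a constant, and that $u$ is a prefix of $w'$ if it is a prefix
of~$w$. If $w=1$, or if $w=v_mv_m$ with $m\le n$, take $w'=w$. In all other
cases $u$ contains no string $v_m$ at all. It is then a substring of
$0^n\,11\,0^n$, and it is a prefix of $1\,0^n$ if it is a prefix of $w$. So we
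can take $w'=v_mv_m$, with $m$ the power of two in $(n,2n]$.

Now fix $a$ of length $n$. Condition on the block $w$ that covers the position
$n+\tau_n+1$, on its starting position $s$, and on all later blocks. These data
determine $Y_{n+\tau_n+1}^\infty$, while the earlier blocks remain independent
with law $\pi$. It suffices to bound the conditional probability $p$ of
$\{Y_1^n=a\}$ by $Cn\ln^2(n+1)\,\PY[a]$.

If $s>n$, then
$p=\Prob(Y_1^n=a\mid\text{a block starts at }s)\le\mu\,\PY[a]$.

Suppose that $s\le n$ and $p>0$, and let $u$ be the part of $a$ that lies in
$w$. This part contains no special string: otherwise, by~\eqref{eq:nest}, the
block would end no later than $n+\tau_n$. Take $w'$ as in the claim. If
$s\le0$, then $u=a$ and $\PY[a]\ge\pi(w')/\mu$. If $s\ge1$, then $p$ is the
probability that the earlier blocks end with $a_1^{s-1}$, and placing $w'$ at
$s$ shows that $\PY[a]\ge p\,\pi(w')/\mu$. In both cases,~\eqref{eq:cheap}
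gives the required bound.
\end{proof}

\subsection{The reference process}

Assign the price $\lambda_j$ to each special string of level $j$. For a string
$w$ over $\{0,1\}$, let $\phi(w)$ be the largest total price of a family of
occurrences of special strings in $w$ whose paddings are disjoint. The paddings
may extend beyond the end of $w$. Directly from this definition,
\begin{equation}\label{eq:phi}
  \phi(uwv)\ge\phi(w),\qquad
  \phi(u\xi v)\ge\phi(u)+\phi(v)\quad\text{if }|u|\le n,\ |\xi|\ge\tau_n.
\end{equation}
Define a probability law on binary strings, the empty string included, by
\[
  g(w)=S^{-1}4^{-|w|}\Exp{-\phi(w)}.
\]
The normalizing constant satisfies $1\le S\le2$. Let $\X$ be the concatenation
in which the block $w2$ has probability $g(w)$. Its mean block length satisfies
$1\le\mu'\le\sum_{n\ge0}(n+1)2^{-n}=4$.

\begin{lemma}\label{lem:X}
The law $\PX$ has full support and satisfies $\UD(5,\tau)$ and $\LD(5,1)$.
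\end{lemma}

\begin{proof}
Write a string as $a=w_0\,2\,w_1\,2\dotsb2\,w_r$, where the pieces $w_i$ are
binary and possibly empty, and set $F(a)=\prod_ig(w_i)$. Summing over the
completions of the first and last blocks gives
$\PX[a]=\frac1{\mu'}\sum_{u,v}F(uav)$, where $u$ and $v$ range over binary
strings. By~\eqref{eq:phi}, $F(uav)\le4^{-|u|-|v|}F(a)$. Hence
\begin{equation}\label{eq:F}
  \tfrac14F(a)\le\PX[a]\le4F(a),
\end{equation}
and $\PX$ has full support. Since $F(a2b)=F(a)F(b)$, we get
$\PX[a2b]\ge\frac1{64}\PX[a]\PX[b]$.

Next, let $|\xi|=\tau_{|a|}$. Let $u$ be the last piece of $a$ and $v$ the
first piece of $b$. If $\xi$ is binary, then $g(u\xi v)\le S\,g(u)g(v)$
by~\eqref{eq:phi}. If $\xi$ contains a $2$, then forming $a\xi b$ extends $u$
and $v$ separately, which cannot increase $g$, and any further pieces
contribute factors of at most~$1$. In both cases $F(a\xi b)\le2F(a)F(b)$. Thus
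$\PX[a\xi b]\le128\,\PX[a]\PX[b]$, and $128<\Exp5$.
\end{proof}

\subsection{Likelihood versus parsing length}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Parts i and ii are Lemmas~\ref{lem:X} and~\ref{lem:Y}.

For Part iii, \eqref{eq:F} gives $f(Y_1^n)\le n\ln4+\phi(Y_1^n)+\ln8$.
By~\eqref{eq:nest}, a family with disjoint paddings takes at most one special
string from each block. Also by~\eqref{eq:nest}, a block with a special string
inside $[1,n]$ ends in $[1,n+\tau_n]$. Therefore
\[
  \E\,\phi(Y_1^n)\le(n+\tau_n)\sum_j\rho_j\lambda_j
  =(n+\tau_n)\sum_j\frac{c_0}{j^2}.
\]
So $\Sc(\PY|\PX)$ is finite, and Lemma~\ref{lem:SMB} gives the convergence of
the longest-match estimator.

For Part iv, let $N_j=\lfloor\Exp{\lambda_j/2}\rfloor$, and note that
$\lambda_j\ge r_j=j^3$. By~\eqref{eq:F}, the probability that some special
string of level $j$ appears in $X_1^{N_j}$ is at most
$4r_jN_j\Exp{-\lambda_j}$, which is summable. So almost surely, for all large
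$j$, all special strings of level $j$ are absent from $X_1^{N_j}$.

By the law of large numbers, almost surely for all large $j$, the string
$Y_1^{N_j}$ contains the first $\lfloor N_j/(2\mu)\rfloor$ blocks that start at
positive positions. The number of copies of $W_j$ among these blocks is
binomial with mean asymptotic to $N_j\rho_j/2$. Since
$\sum_j(N_j\rho_j)^{-1}<\infty$, Chebyshev's inequality and the BC lemma show
that this number is almost surely at least $N_j\rho_j/4$ for all large $j$.

Thus $Y_1^{N_j}$ contains at least $r_jN_j\rho_j/4$ disjoint occurrences of
strings that are absent from $X_1^{N_j}$. By (P1), each of them contains the
last position of a word of the parsing. Using~\eqref{eq:rho},
\[
  \frac{c_{N_j}\ln N_j}{N_j}\ge\frac{r_j\rho_j\ln N_j}{4}
  =\Bigl(\frac{c_0}{8}+o(1)\Bigr)j.
\]
Each estimator is at least its version of the left-hand side.
\end{proof}

\section{Impossibility without lower decoupling}\label{sec:none}

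We build a reference process with modes $j=1,2,\dots$, where mode $j$ imitates
a fair coin except that it strongly suppresses runs of more than $L_j$ zeros.
With finitely many modes, the cross entropy rate is large. With infinitely
many, every string has a mode in which it looks fair, and the rate drops to
$\ln2$. A sample of bounded size cannot tell the two situations apart.

\subsection{A family of reference processes}

Let $L_1<L_2<\dotsb$ be positive integers with
\begin{equation}\label{eq:L}
  k_{L_j}\ge(j+5)\ln2,
\end{equation}
and put $\beta_j=j\,2^{L_j+2}$. Let $J\in\{1,2,\dots\}\cup\{\infty\}$. For
integers $1\le j\le J$ and $m\ge0$, define
\[
  G_j(m)=2^{-m}\exp\Bigl(-\sum_{j\le i\le J}\beta_i(m-L_i)_+\Bigr),
  \qquad p_j(m)=G_j(m)-G_j(m+1).
\]
Then $G_j(0)=1$ and
\begin{equation}\label{eq:G}
  G_j(m+1)\le\tfrac12G_j(m),\qquad G_j(m+m')\le G_j(m)G_j(m').
\end{equation}
Let $\Gamma$ be the stochastic matrix on the modes $j\le J$ whose only nonzero
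off-diagonal entries are
\[
  \Gamma_{j,1}=\frac1{2L_j},\qquad\Gamma_{1,j}=\frac{2^{1-j}}{2L_j}
  \qquad(2\le j\le J).
\]
It is reversible with respect to the weights $2^{-j}$, and
$\Gamma_{j,j}\ge1-1/(2L_j)$ for every $j$.

Consider the hidden chain that moves from $(j,m)$ to $(j,m+1)$ with probability
$G_j(m+1)/G_j(m)$, and otherwise moves to $(j',0)$ with $j'$ drawn from
$\Gamma_{j,\cdot}$. The state $(j,m)$ emits $1$ if $m=0$, and $0$ otherwise.
This chain is irreducible and aperiodic, with stationary law
\[
  \frac{2^{-j}G_j(m)}{\mu_J},\qquad
  \mu_J=\sum_{j\le J}\sum_{m\ge0}2^{-j}G_j(m).
\]
Note that $\frac12\le\mu_J\le2$ and $\mu_\infty\ge1$. Let $\P^J$ be the law of
the output, which has full support. For finite $J$, this law depends only on
$L_1,\dots,L_J$. It is then the law of a finite-state HMP, since the states
$(j,m)$ with $m\ge L_J$ can be merged for each $j$, and either letter can
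follow any state.

For $a=0^{m_0}\,1\,0^{m_1}\dotsb1\,0^{m_r}$, put
\begin{equation}\label{eq:FJ}
  F^J(a)=\sum_{j_0,\dots,j_r}2^{-j_0}
  \Gamma_{j_0,j_1}\dotsb\Gamma_{j_{r-1},j_r}\prod_{i=0}^rg_i,
  \qquad
  g_i=\begin{cases}
    G_{j_i}(m_i),& i\in\{0,r\},\\
    p_{j_i}(m_i),& 0<i<r.
  \end{cases}
\end{equation}
Summing over the hidden state at time $0$ gives $\P^J[a]=F^J(a)/\mu_J$ if
$r\ge1$. For $r=0$, the same sum and~\eqref{eq:G} give
$F^J(a)/\mu_J\le\P^J[a]\le2F^J(a)/\mu_J$.

\begin{lemma}\label{lem:finite}
For finite $J$, we have $\Sc(\PY|\P^J)\ge2J$.
\end{lemma}

\begin{proof}
In every mode, $g_i\le\exp(-\beta_J(m_i-L_J)_+)$. Hence
$\P^J[a]\le4\exp(-\beta_J\sum_i(m_i-L_J)_+)$. The last sum counts the
occurrences of $0^{L_J+1}$ in $a$. For $n>L_J$ fair bits, its mean is
$(n-L_J)2^{-L_J-1}$. The rate is thus at least $\beta_J2^{-L_J-1}=2J$.
\end{proof}

\begin{lemma}\label{lem:infinite}
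The law $\P^\infty$ satisfies $\UD(k,0)$, and $\Sc(\PY|\P^\infty)=\ln2$.
\end{lemma}

\begin{proof}
Write $F=F^\infty$, so that $\frac12F(a)\le\P^\infty[a]\le2F(a)$. Let $|a|=n$,
and let $j\ge2$ be minimal with $L_j\ge n$. By~\eqref{eq:L} and $k_1\ge5$, we
have $2^{j+4}\le\Exp{k_n}$. We use two facts. First, for the runs of $a$, all
modes from $j$ upwards give the same factors in~\eqref{eq:FJ}, namely
$G_j(m)=2^{-m}$ and $p_j(m)=2^{-m-1}$. Second, $\Gamma_{j,j}^n\ge\frac12$.

Keeping only the term $j_0=\dots=j_r=j$ gives
$\P^\infty[a]\ge2^{-j-2}2^{-n}\ge\Exp{-k_n}2^{-n}$. The cross entropy rate is
therefore at most $\ln2$. It is at least $\ln2$ because divergences are
nonnegative.

Now view~\eqref{eq:FJ} as an expectation over the stationary chain of modes.
Let $u_l(a)$ be the conditional expectation of $\prod_ig_i$ given that the last
mode is $l$. For another string $b$, let $v_l(b)$ be the corresponding
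conditional expectation given that the first mode is $l$. Then
$F(a)=\sum_l2^{-l}u_l(a)$ and $F(b)=\sum_l2^{-l}v_l(b)$. In $ab$, the last run
of $a$ merges with the first run of $b$. By $p_l\le G_l$, \eqref{eq:G} and the
Markov property,
\[
  F(ab)\le\sum_l2^{-l}u_l(a)v_l(b)\le F(b)\sup_lu_l(a).
\]
For $l\le j$, we have $u_l(a)\le2^jF(a)$. For $l>j$, read the sequence of modes
backwards, which is a $\Gamma$-chain by reversibility. Replace its initial
sojourn at $l$ by a sojourn of the same length at~$j$. This map on paths is
injective and leaves $\prod_ig_i$ unchanged. It lowers the probability of a
path by a factor of at most $2$, because $\Gamma_{l,1}\le\Gamma_{j,1}$ and
$\Gamma_{j,j}^n\ge\frac12$. So $u_l(a)\le2u_j(a)\le2^{j+1}F(a)$. Altogether,
\[
  \P^\infty[ab]\le2^{j+4}\,\P^\infty[a]\P^\infty[b]
  \le\Exp{k_n}\P^\infty[a]\P^\infty[b].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:TV}
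If $J\le N$ and $L_{J+1}\ge2^JN$, then the laws of $X_1^N$ under $\P^J$ and
$\P^\infty$ are at total variation distance at most $6\cdot2^{-J}$.
\end{lemma}

\begin{proof}
Let $a\ne0^N$ have length $N$, and restrict the sum defining $F^\infty(a)$ to
modes at most~$J$. The factors $g_i$ are the same as in $F^J(a)$, because
$L_{J+1}\ge N$. The only transition probability that changes is $\Gamma_{1,1}$.
It is at least $\frac12$ and decreases by at most $1/(2L_{J+1})$. Hence
\[
  F^\infty(a)\ge(1-1/L_{J+1})^NF^J(a)\ge(1-2^{-J})F^J(a).
\]
Also, $\mu_\infty\le\mu_J+2\cdot2^{-J}\le(1+4\cdot2^{-J})\mu_J$. It follows
that $\P^\infty[a]\ge(1-5\cdot2^{-J})\P^J[a]$. The remaining string has
$\P^J[0^N]\le2^{-N}\le2^{-J}$.
\end{proof}

\subsection{Diagonalization}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Choose $L_1$ satisfying~\eqref{eq:L}, and set $N_0=0$. Suppose that
$L_1,\dots,L_J$ have been chosen, so that $\P^J$ is defined. By the hypothesis
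on $T_N$ and Lemma~\ref{lem:finite}, there is $N_J>N_{J-1}$ with
\[
  (\PY\otimes\P^J)\{T_{N_J}\le J\}\le2^{-J}.
\]
Choose $L_{J+1}>\max\{L_J,2^JN_J\}$ satisfying~\eqref{eq:L}, and continue. Let
$\X$ have the resulting law $\P^\infty$. By Lemma~\ref{lem:TV},
$\Prob\{T_{N_J}\le J\}\le7\cdot2^{-J}$, so $T_{N_J}\to\infty$ almost surely by
the BC lemma. Lemma~\ref{lem:infinite} gives the remaining assertions.
\end{proof}

\section{Conclusion}

For unbounded gaps of size $o(\ln n)$ and a reference source decoupled from
above and below, the critical exponent for the upper-decoupling constant of an
ergodic parsed source is exactly one. Constants $O(n^\theta)$ with $\theta<1$
ensure strong consistency of both Ziv--Merhav-type estimators, while constants
$O(n\ln^2n)$ do not ensure even convergence in probability. That failure is due
to the parsing, since the longest-match estimator is unaffected. The failure
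without lower decoupling, in contrast, concerns every estimator.

We have not determined the threshold for gaps of order $\ln n$ or larger. Nor
do we know whether it moves if the parsed source is also required to be lower
decoupled, which neither Theorem~\ref{thm:pos}
nor~\cite[Theorem~2.6]{BGPR2} assumes.

\begin{thebibliography}{99}

\bibitem{BGPR1}
N.~Barnfield, R.~Grondin, G.~Pozzoli and R.~Raqu\'epas,
``On the Ziv--Merhav theorem beyond Markovianity,'' arXiv:2310.01367.

\bibitem{BGPR2}
N.~Barnfield, R.~Grondin, G.~Pozzoli and R.~Raqu\'epas,
``On the Ziv--Merhav theorem beyond Markovianity II: leveraging the
thermodynamic formalism,'' arXiv:2312.02098.

\bibitem{BGPR3}
N.~Barnfield, R.~Grondin, G.~Pozzoli and R.~Raqu\'epas,
``Ziv--Merhav estimation for hidden-Markov processes,''
IEEE International Symposium on Information Theory, 2024, arXiv:2408.08809.

\bibitem{BCJP}
T.~Benoist, N.~Cuneo, V.~Jak\v{s}i\'c and C.-A.~Pillet,
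``On entropy production of repeated quantum measurements II. Examples,''
\emph{J. Stat. Phys.} 182, 2021.

\bibitem{Br05}
R.~C.~Bradley, ``Basic properties of strong mixing conditions. A survey and
some open questions,'' \emph{Probab. Surv.} 2, 107--144, 2005.

\bibitem{CDEJR}
G.~Cristadoro, M.~Degli Esposti, V.~Jak\v{s}i\'c and R.~Raqu\'epas,
``On a waiting-time result of Kontoyiannis: mixing or decoupling?,''
arXiv:2209.09717.

\bibitem{CJPS}
N.~Cuneo, V.~Jak\v{s}i\'c, C.-A.~Pillet and A.~Shirikyan,
``Large deviations and fluctuation theorem for selectively decoupled measures
on shift spaces,'' \emph{Rev. Math. Phys.} 31, 1950036, 2019.

\bibitem{Gr26}
R.~Grondin, ``Stability of the Shannon--McMillan--Breiman theorem under
sublinear parsings,'' arXiv:2604.13467.

\bibitem{Ko98}
I.~Kontoyiannis, ``Asymptotic recurrence and waiting times for stationary
processes,'' \emph{J. Theoret. Probab.} 11, 1998.

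\bibitem{OW90}
D.~S.~Ornstein and B.~Weiss, ``How sampling reveals a process,''
\emph{Ann. Probab.} 18, 1990.

\bibitem{Raq}
R.~Raqu\'epas, ``A gapped generalization of Kingman's subadditive ergodic
theorem,'' arXiv:2211.13134.

\bibitem{Ry}
D.~Ryabko, ``An impossibility result for process discrimination,''
arXiv:0809.1053.

\bibitem{Sh93a}
P.~C.~Shields, ``Waiting times: positive and negative results on the
Wyner--Ziv problem,'' \emph{J. Theoret. Probab.} 6, 1993.

\bibitem{Sh93b}
P.~C.~Shields, ``Two divergence-rate counterexamples,''
\emph{J. Theoret. Probab.} 6, 1993.

\bibitem{St89}
J.~M.~Steele, ``Kingman's subadditive ergodic theorem,''
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 25, 93--98, 1989.

\bibitem{ZL78}
J.~Ziv and A.~Lempel, ``Compression of individual sequences via variable-rate
coding,'' \emph{IEEE Trans. Inform. Theory} 24, 1978.

\bibitem{ZM93}
J.~Ziv and N.~Merhav, ``A measure of relative entropy between individual
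sequences with application to universal classification,''
\emph{IEEE Trans. Inform. Theory} 39, 1993.

\end{thebibliography}

\end{document}
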